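# How Much Replacement Does Variance Reduction Need? A Doubly Exponential Law for Non-Convex Compositional Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive variance reduction finds an $\varepsilon$-stationary point of a composition of two sums with at most $N$ terms at the rates $\sqrt N\varepsilon^{-2}$ and $\varepsilon^{-3}$, provided that samples are drawn with replacement. We determine how much replacement these rates need. Suppose that each sum is read through $p$ independently reshuffled data loaders, and put $\theta=1/(2^p-1)$. Up to logarithms, the optimal sample complexity is $N^{(1+\theta)/(2+\theta)}\varepsilon^{-2}$ for $N$ up to about $\varepsilon^{-2-\theta}$, and $\varepsilon^{-3-\theta}$ in the worst case over $N$. Every additional loader therefore gives a polynomial speedup, and no fixed number matches sampling with replacement. The threshold lies at $(1+o(1))\log_2\log_2N$ loaders. These results come from a law that holds even with unrestricted random access: if an optimal method visits a fraction $\rho$ of the data, it must visit a fraction of about $\rho^{2^l-1}$ at least $l$ times, and this is enough. The lower bounds hold for all randomized algorithms.

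## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^d}\ \Phi(x)=f(g(x)),\qquad f=\frac1n\sum_{i=1}^nf_i,\quad g=\frac1m\sum_{j=1}^mg_j, \tag{1.1}$$

where $f_i:\mathbb R^{d'}\to\mathbb R$ and $g_j:\mathbb R^d\to\mathbb R^{d'}$ are smooth and possibly non-convex. Put $N=\max(n,m)$. An output $\hat x$ is *$\varepsilon$-accurate* if $\mathbf E\|\nabla\Phi(\hat x)\|\le\varepsilon$.

Stochastic gradient methods for (1.1) were analyzed in [2]. The SARAH and SPIDER estimators [3, 4] brought the complexity down to $\mathcal O(N+\sqrt N\varepsilon^{-2})$ and $\mathcal O(\varepsilon^{-3})$ (see [5, 6]). Yuan and Hu [1] obtained the second rate in a single loop by using STORM [7]. Lower bounds of these orders for a single sum or expectation are in [9, 10].

Yuan and Hu point out that their analysis relies on sampling with replacement. In practice, data usually come from a loader that runs through a shuffled copy of the data set. For variance reduction with shuffling, [11, 12] prove $\mathcal O(n\varepsilon^{-2})$ in the single-level case. The paper [13] proves $\mathcal O(\min\{n\varepsilon^{-2},\varepsilon^{-4}\})$ and leaves open whether the optimal rates can be reached. The lower bounds surveyed in [14] concern particular algorithms.

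The method of [1] draws *two* separate minibatches from the inner sum. With shuffling, it would run two loaders over the same data. This suggests a question: can a second loader improve the rate, and how many loaders does it take to match sampling with replacement? We obtain the following optimal exponents.

| loaders $p$ | 1 | 2 | 3 | $p\to\infty$ |
|---|---|---|---|---|
| exponent of $N$ in front of $\varepsilon^{-2}$ | $2/3$ | $4/7$ | $8/15$ | $1/2$ |
| exponent of $1/\varepsilon$, worst case over $N$ | $4$ | $10/3$ | $22/7$ | $3$ |

The mechanism is as follows. Over $R$ steps, a recursive estimator uses about $R^2$ samples, a fraction $\rho=R^2/N$ of the data. The iterate then depends on these samples, so their share of the gradient cannot be inferred from the others. Tracking a share of weight $\mu$ takes $(R\mu)^2$ further visits. Thus a fraction $\mu$ visited $l$ times forces a fraction $\rho\mu^2$ to be visited $l+1$ times. This gives the sequence $\rho,\rho^3,\rho^7,\dots$, which can stop once it falls below $1/R$. We prove that this calculation is both achievable and unavoidable.

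Section 2 gives the assumptions and the algorithm, and Section 3 proves the upper bound. Section 4 states the lower bound and its consequences, which are proved in the Supplementary Materials.

**Notations.** The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. We put $[n]=\{1,\dots,n\}$ and $\theta=\theta_p=1/(2^p-1)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde\Theta$ hides powers of $\log(1/\varepsilon)$. Second derivatives of functions with Lipschitz gradient are meant almost everywhere.

**Statement of Contributions.** The contribution is the dependence on $p$ and the reuse law behind it. They come from the cascade estimator (2.1) and the multi-level construction of Appendix B. Several ingredients are borrowed:

- The recursive updates and normalized steps follow [3, 4, 6].
- The chain of gated stages, with noise only at its frontier, follows [8, 9].
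- Spreading a weak signal over all components appears in [10].
- Recognizing used samples by correlation is the fingerprinting idea of [15, 16].
- Lemma A.3 adapts the signed-partition embedding of [17].

The squaring recursion resembles the one for balanced allocations [18].

## 2 Assumptions and the Cascade-Compositional Algorithm

The first three assumptions follow [1].

**Assumption 1 (Finite Gap).** $\Phi(x_0)-\inf\Phi\le\Delta$.

**Assumption 2 (Smoothness).** Each $\nabla f_i$ is $L_f$-Lipschitz, and each $\partial g_j$ is $L_g$-Lipschitz in $\|\cdot\|_F$.

**Assumption 3 (Boundedness).** $\|\nabla f_i\|\le M_f$ and $\|\partial g_j\|\le M_g$ everywhere.

It follows that $\nabla\Phi$ is Lipschitz with constant $L_\Phi=M_fL_g+M_g^2L_f$. The next assumption is used only for bounds that do not depend on $N$. It strengthens the variance bounds of [1] by imposing them on every index.

**Assumption 4 (Bounded Deviations).** For all $i,j$, and at all points,
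$$\|\nabla f_i-\nabla f\|^2\le H_1,\qquad\|\partial g_j-\partial g\|_F^2\le H_2,\qquad\|g_j-g\|^2\le H_3.$$

Put $\sigma=M_g\sqrt{H_1}+M_f\sqrt{H_2}+M_gL_f\sqrt{H_3}$, which we take to be positive. Put $\sigma=\infty$ if Assumption 4 is not made.

**Definition 1 (Calls and visits).** An incremental first-order oracle (IFO) call returns $(f_i(y),\nabla f_i(y))$ or $(g_j(x),\partial g_j(x))$. In the sequence of calls to one sum, a *visit* is a maximal run with the same index. A visit may contain many adaptively chosen points.

**Definition 2 ($p$ loaders).** Each sum has $p$ loaders. A loader emits one uniformly random permutation of the indices after another, and all permutations are independent. The algorithm chooses a loader, receives its next index, and may call that component until it takes another index for the same sum. The *sample complexity* counts all emitted indices, whether or not they are evaluated.

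Our estimator uses each loader only for components that all earlier loaders have already spent. Its parameters are an integer $R\ge1$ and $\rho\in(0,1]$. Put
$$r_l=R\rho^{2^{l-1}-1},$$
and require $r_p\ge1\ge r_{p+1}$. For a sum with $n$ terms, let $b_l=\min(n,\lceil r_l\rceil)$ and $\tau=\lceil\rho n/(4R)\rceil$.

A *reset* runs every loader to the end of its current permutation. Let $P_l$ be the set of indices emitted by loader $l$ from its current permutation, and put $I_0=[n]$ and $I_l=P_1\cap\dots\cap P_l$. A *draw* takes the next $b_l$ indices $\mathcal B_l$ from each loader $l$. It estimates the average of vectors $X_1,\dots,X_n$ by

$$\mathsf C(X)=\sum_{l=1}^p\frac{n-|P_l|}{nb_l}\sum_{i\in\mathcal B_l\cap I_{l-1}}X_i, \tag{2.1}$$

where $P_l$ and $I_l$ are taken before the draw. We reset whenever $\tau$ draws have been made since the last reset. No permutation runs out in between, because $\tau\ge2$ implies $\tau b_l\le\frac{\rho n}{2R}\cdot2R\le n$.

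A *checkpoint* estimates an average $\frac1n\sum_iq_i$ in one of two ways.

- If $n\le4R^2/\rho$, reset and compute the average exactly from one full permutation of loader 1.
- Otherwise, use one draw to obtain some component $q_{i_0}$. Return $q_{i_0}$ plus the mean of $R$ further draws applied to $X_i=q_i-q_{i_0}$.

**Algorithm 1 (Cascade-Compositional).** The inputs are $x_0,\eta,T,R,\rho$. For $t=0,\dots,T-1$:

1. If $R$ divides $t$, let $\boldsymbol g_t,\boldsymbol G_t$ be checkpoints for $g(x_t),\partial g(x_t)$, computed from the same indices. Then let $\boldsymbol h_t$ be a checkpoint for $\nabla f(\boldsymbol g_t)$.
2. Otherwise, make one inner draw followed by one outer draw, and set
$$\begin{aligned}\boldsymbol g_t&=\boldsymbol g_{t-1}+\mathsf C\big(g_j(x_t)-g_j(x_{t-1})\big),\\ \boldsymbol G_t&=\boldsymbol G_{t-1}+\mathsf C\big(\partial g_j(x_t)-\partial g_j(x_{t-1})\big),\\ \boldsymbol h_t&=\boldsymbol h_{t-1}+\mathsf C\big(\nabla f_i(\boldsymbol g_t)-\nabla f_i(\boldsymbol g_{t-1})\big).\end{aligned}$$
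3. Let $\hat{\boldsymbol h}_t$ be the projection of $\boldsymbol h_t$ onto the ball of radius $M_f$. Set $\boldsymbol F_t=\boldsymbol G_t^T\hat{\boldsymbol h}_t$ and $x_{t+1}=x_t-\eta\boldsymbol F_t/\|\boldsymbol F_t\|$, with $0/0=0$.

The output $\hat x$ is uniform on $x_0,\dots,x_{T-1}$.

Each sample is evaluated at no more than two points, and no table of gradients is stored.

## 3 Convergence Analysis of the Cascade-Compositional Algorithm

**Lemma 3.1 (Total sample complexity).** *Algorithm 1 uses at most $40pR^2\rho^{-1}\lceil T/R\rceil$ samples.*

*Proof.* A draw takes at most $2pR$ indices. Periodic resets add at most $pn/\tau\le4pR/\rho$ per draw. In a block of $R$ steps, each sum has at most $2R$ draws and at most one exact checkpoint, which costs at most $(p+1)n\le8pR^2/\rho$. This gives $20pR^2/\rho$ per sum and block. ∎

**Proposition 3.1 (Bound for the estimation error).** *Consider at most $R$ draws from one sum, at fixed places in the schedule. Suppose that the vectors $X_{s,i}$ used in draw $s$ are determined before it and satisfy $\|X_{s,i}\|\le h_s$. Suppose also that $h_s$ is independent of this sum's loaders and $\mathbf Eh_s^2\le h^2$. Then*
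$$\mathbf E\Big\|\sum_s\Big(\mathsf C(X_s)-\frac1n\sum_iX_{s,i}\Big)\Big\|\le2h.$$

*Proof.* Before any draw, the $P_l$ are independent uniform subsets of deterministic sizes, with $|P_l|\le(\tau-1)b_l\le\frac n2\rho^{2^{l-1}}$. Hence
$$\mathbf E|I_l|/n\le2^{-l}\rho^{2^l-1}=2^{-l}r_{l+1}/R. \tag{3.1}$$

Given the past, the $l$-th term of (2.1) has mean $\frac1n\sum_{i\in I_{l-1}\setminus I_l}X_{s,i}$. These index sets partition $[n]\setminus I_p$. The conditional bias is therefore at most $h_s|I_p|/n$, which has expectation at most $h/(2R)$.

The $p$ terms are conditionally independent. If $b_l=n$, the $l$-th term has no variance. Otherwise $b_l\ge r_l$, and comparison with sampling with replacement bounds its conditional variance by $h_s^2|I_{l-1}|/(nr_l)$. By (3.1), one draw has expected conditional variance at most $2h^2/R$.

Adding the martingale part and the biases gives $\sqrt2h+h/2\le2h$. ∎

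**Theorem 1 (Sample complexity to reach $\varepsilon$-accuracy).** *Under Assumptions 1–3, choose*
$$R=\big\lceil\min\{N^{1/(2+\theta)},32\sigma/\varepsilon\}\big\rceil,\quad\rho=R^{-\theta},\quad\eta=\frac{\varepsilon}{50L_\Phi},\quad T=\Big\lceil\frac{100L_\Phi\Delta}{\varepsilon^2}\Big\rceil.$$
*Then Algorithm 1 is $\varepsilon$-accurate and has sample complexity*
$$\mathcal O\big(pR^{2+\theta}+pR^{1+\theta}L_\Phi\Delta\varepsilon^{-2}\big).$$

*Proof.* Here $r_{p+1}=1$, so the parameters are admissible. The cost follows from Lemma 3.1.

By Proposition 3.1, the expected errors added to $\boldsymbol g_t$ and $\boldsymbol G_t$ since the last checkpoint are at most $2M_g\eta$ and $2L_g\eta$.

Between checkpoints, $\|\boldsymbol g_t-\boldsymbol g_{t-1}\|\le M_g\eta\,\mathsf C(1)$, where $\mathsf C(1)$ is the total weight of the inner draw. This weight depends only on the inner loaders, and the preceding proof gives $\mathbf E\,\mathsf C(1)^2\le1+2/R\le3$. The expected error added to $\boldsymbol h_t$, as an estimate of $\nabla f(\boldsymbol g_t)$, is therefore at most $4L_fM_g\eta$.

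A sampled checkpoint with squared deviations at most $H$ has expected error at most $4\sqrt H/R$, again by Proposition 3.1. Moreover,
$$\|\boldsymbol F_t-\nabla\Phi(x_t)\|\le M_f\|\boldsymbol G_t-\partial g(x_t)\|_F+M_g\|\boldsymbol h_t-\nabla f(\boldsymbol g_t)\|+M_gL_f\|\boldsymbol g_t-g(x_t)\|.$$
Either all checkpoints are exact or $R\ge32\sigma/\varepsilon$. In both cases $\mathbf E\|\boldsymbol F_t-\nabla\Phi(x_t)\|\le6L_\Phi\eta+\varepsilon/8$.

Smoothness gives
$$\Phi(x_{t+1})\le\Phi(x_t)-\eta\|\nabla\Phi(x_t)\|+2\eta\|\boldsymbol F_t-\nabla\Phi(x_t)\|+L_\Phi\eta^2/2.$$
Summing over $t$ yields $\mathbf E\|\nabla\Phi(\hat x)\|\le\Delta/(\eta T)+12.5L_\Phi\eta+\varepsilon/4\le\varepsilon$. ∎

## 4 Matching Lower Bounds

Let $\mathcal F(n,L,\Delta,M)$ be the class of averages of $n$ functions, in any finite dimension, whose gradients are $L$-Lipschitz and bounded by $M$, with gap at most $\Delta$ at $x_0=0$.

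Taking these functions as the outer sum, with $g_j(x)=x$, gives instances of (1.1) satisfying Assumptions 1–4 with $L_\Phi=L$ and $\sigma=2M$. Taking them as the inner sum, with $f_i(y)=y$, gives instances satisfying Assumptions 1–3. A lower bound for $\mathcal F$ thus applies to whichever sum is larger.

**Definition 3 (Light stretches).** A stretch of consecutive visits is *$(p,k)$-light* if it visits no component more than $p$ times, or if it visits fewer than $k$ components at least $p$ times.

The next theorem places no restriction on the order of access.

**Theorem 2 (Reuse is necessary).** *There are absolute constants $c_0,C_0>0$ with the following property. Let $n,p,S,Q$ be positive integers with $Q\ge\max(n,S)$, and put $\lambda=\log(n\log Q)$. Suppose that a real number $R$ satisfies*
$$n^{1/(2+\theta)}\le R\le c_0\sqrt n,\qquad\lambda^{C_0p}RS\varepsilon^2\le L\Delta,\qquad\lambda^{C_0p}(R+\sqrt S)\varepsilon\le M, \tag{4.1}$$
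*and put $k=c_0n(R^2/n)^{2^p-1}$.*

*Let a randomized algorithm receive the answers of all components at $x_0$ for free, make at most $Q$ further calls, and be $\varepsilon$-accurate on $\mathcal F(n,L,\Delta,M)$. Then on some instance, with probability at least $1/2$, its visits cannot be divided into $S$ or fewer $(p,k)$-light stretches. The dimension of this instance is polynomial in $n$, $S$ and $\log Q$.*

The bound $Q$ enters (4.1) only through $\log\log Q$, so even exponentially many calls per visit give no polynomial gain.

**Corollary 4.1 (Optimal complexity with $p$ loaders).** *Consider the optimal worst-case expected sample complexity on $\mathcal F(N,1,1,1)$, among $\varepsilon$-accurate algorithms making at most $e^{1/\varepsilon}$ calls, as $\varepsilon\to0$.*

1. *For fixed $p$ there is a constant $C_p$ such that, for $C_p\le N\le\varepsilon^{-2-\theta}/\log^{C_p}(1/\varepsilon)$, the complexity is*
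$$\widetilde\Theta\big(N^{2^p/(2^{p+1}-1)}\varepsilon^{-2}\big).$$
2. *For fixed $p$, its supremum over $N$ is $\widetilde\Theta\big(\varepsilon^{-3-1/(2^p-1)}\big)$.*
3. *Let $N=\lceil\varepsilon^{-a}\rceil$ with $a\in(0,2)$ fixed. For $p=\lceil\log_2\log_2N\rceil$ the complexity is $\mathcal O(\sqrt N\varepsilon^{-2}\log\log N)$. For fixed $a'>0$ and $p\le(1-a')\log_2\log_2N$, it exceeds $\sqrt N\varepsilon^{-2}$ by more than every power of $\log N$.*

**Corollary 4.2 (The reuse law).** *Consider all problems with $n=m$ satisfying Assumptions 1–3 with given $L_\Phi$ and $\Delta$. Allow random access, and provide the initial checkpoint for free. Put $\mathcal T=L_\Phi\Delta/\varepsilon^2\ge1$, and let $n_l$ be the number of outer components visited at least $l$ times.*

1. *One $\varepsilon$-accurate algorithm has $\mathbf En_l\le n(C\mathcal T^2/n)^{2^l-1}$ for all $l$ simultaneously.*
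2. *Let $R=\mathcal T/\lambda^{C_0l}$ satisfy $n^{1/(2+\theta_l)}\le R\le c_0\sqrt n$. Every $\varepsilon$-accurate algorithm making at most $Q$ calls, where $Q\ge n$, has an instance on which, with probability at least $1/2$,*
$$n_l\ge c_0n(R^2/n)^{2^l-1}\qquad\text{and}\qquad n_{l+1}\ge1.$$

For comparison, $\mathcal T^2\ll n$ independent samples visit about $n(\mathcal T^2/n)^l/l!$ components $l$ times. Sampling with replacement thus supplies much more reuse than is needed.

**Remark 4.1 (Scope).** These are worst-case results in high dimension, and the logarithmic factors are not optimized. For a particular $N$ above the range in Corollary 4.1(1), only the upper bound is proved. An algorithm that keeps several components open and alternates between them is charged a visit at each switch.

---

# Supplementary Materials

The hard instance is a chain of $S$ stages, each with $p$ levels. At each level the algorithm must average noisy hints, and the average retains a faint trace of the hints it used. An amplifier magnifies this trace until a smooth function can read it. The hints for the next level are then available only from the components recognized in this way.

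## A Auxiliary Lemmas

Throughout, $\delta=10^{-3}$, balls are closed, and $D\ge1$, $K\ge3$ are integers.

**Lemma A.1 (Smoothing).** *Let $h$ be bounded and $\Lambda$-Lipschitz, and let $\kappa>0$. There is a $\Lambda$-Lipschitz function $\mathcal S_\kappa h$ with $C\Lambda/\kappa$-Lipschitz gradient such that:*

1. *$\mathcal S_\kappa h(x)$ is determined by $h$ on the $\kappa$-ball about $x$, and lies between the extreme values of $h$ there.*
2. *If $h(x'+v)\le h(x')-s$ throughout that ball, then $\mathcal S_\kappa h(x+v)\le\mathcal S_\kappa h(x)-s$.*

*Proof.* With $t=\kappa/(6\Lambda)$, put
$$\mathcal S_\kappa h(x)=\sup_a\inf_{a'}\Big[h(x+a+a')+\frac{\|a'\|^2}{4t}-\frac{\|a\|^2}{2t}\Big].$$
The Lasry–Lions theorem [19] states that, for bounded uniformly continuous $h$ on a Hilbert space, this function has a $C/t$-Lipschitz gradient. Comparison with $a'=0$ and $a=0$ restricts the extrema to $\|a'\|\le2\kappa/3$ and $\|a\|\le\kappa/3$. The other claims follow from this restricted formula. ∎

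**Lemma A.2 (A code).** *There are $d_1=\mathcal O(DK)$, a $\frac12$-Lipschitz map $\mathrm{enc}$ from $\mathbb R^D$ into the unit ball of $\mathbb R^{d_1}$, a map $\mathrm{dec}:\mathbb R^{d_1}\to\mathbb R^D$, and a $400$-Lipschitz function $\beta:\mathbb R^{d_1}\to[0,1]$ such that:*

1. *If $\beta(y)>0$ and $\|y'-y\|\le\delta$, then $\|\mathrm{dec}\,y'-\mathrm{dec}\,y\|\le8\|y'-y\|$.*
2. *If $\|u\|\le2^K$ and $\|y-\mathrm{enc}\,u\|\le\delta$, then $\beta(y)=1$ and $\|\mathrm{dec}\,y-u\|\le1/50$.*

*Proof.* Let $\phi(u)=(\cos\langle u,\cdot\rangle,\sin\langle u,\cdot\rangle)$, an element of the $L^2$ space $\mathcal H$ of the standard Gaussian measure. Then $\langle\phi(u),\phi(u')\rangle=e^{-\|u-u'\|^2/2}$. The first and second derivatives of $\phi$ along a unit vector have norms $1$ and $\sqrt3$.

Suppose $\|a-\phi(u)\|\le1/40$. The function $u'\mapsto\langle a,\phi(u')\rangle$ is at least $39/40$ at $u$, and at most $e^{-1/8}+1/40<39/40$ outside the $\frac12$-ball about $u$. On that ball it is $\frac12$-strongly concave, since $\frac34e^{-1/8}-\frac{\sqrt3}{40}>\frac12$. It therefore has a unique maximizer $\mathcal P(a)$, and $\mathcal P(\phi(u))=u$. By strong concavity, $\mathcal P$ is $2$-Lipschitz on the $\frac1{40}$-ball about $\phi(u)$.

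Let $\mathcal N$ be the image under $\phi$ of a $\delta$-net of the $2^K$-ball, with $\log|\mathcal N|=\mathcal O(DK)$. The Johnson–Lindenstrauss lemma [20] gives a map $\iota:\mathcal N\to\mathbb R^{\mathcal O(\log|\mathcal N|)}$ that multiplies all distances by factors in $[\frac14,\frac12]$. After a translation, its image lies in the unit ball.

Lipschitz maps from subsets of a Hilbert space into a Hilbert space extend with the same constant (Kirszbraun's theorem, see [21]). Extend $\iota$ to $\mathcal H$ and project onto the unit ball. Extend $\iota^{-1}$ to a $4$-Lipschitz map $\jmath$. With $\varrho(y)=\mathrm{dist}(\jmath y,\phi(\mathbb R^D))$, set
$$\mathrm{enc}=\iota\circ\phi,\qquad\beta=\min\{1,(2-100\varrho)_+\}.$$
Let $\mathrm{dec}\,y=\mathcal P(\jmath y)$ if $\varrho(y)<1/40$, and $\mathrm{dec}\,y=0$ otherwise.

In part 1, both $\jmath y$ and $\jmath y'$ lie within $0.024$ of the same $\phi(u)$. In part 2, comparison with a net point gives $\|\jmath y-\phi(u)\|\le7\delta$. Both claims follow. ∎

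The next map prevents an algorithm from reading a hint and exploiting it during the same visit. Put $B=20D$. For each $s\in[B]$, tile $\mathbb R^D$ by cubes of side $B$ with vertices in $s\mathbf 1+B\mathbb Z^D$. Give every cube an independent uniform sign. For the cube of tiling $s$ containing $U$, let
$$V_s(U)=B^{-1/2}\cdot(\text{its sign})\cdot\min\{1,\mathrm{dist}(U,\text{its boundary})\}.$$

**Lemma A.3 (Stamps).** *The map $V=(V_s)_{s\le B}$ is $1$-Lipschitz and $\|V\|\le1$. For fixed $U$ and $y$, we have $\mathbf P(\|y-V(U)\|\le\frac12)\le e^{-D}$, where only the signs of cubes containing $U$ matter.*

*Proof.* Each $V_s$ is $B^{-1/2}$-Lipschitz and bounded by $B^{-1/2}$. Each coordinate of $U$ is at distance less than $1$ from a grid hyperplane for at most two values of $s$. So at least $0.9B$ entries of $V(U)$ are independent and uniform on $\pm B^{-1/2}$.

Each such entry differs from $y_s$ by at least $B^{-1/2}$ with probability at least $\frac12$. The event in question allows at most $B/4$ such differences. By Hoeffding's inequality its probability is at most $e^{-0.08B}$. ∎

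For $y=(y_1,\dots,y_K)\in(\mathbb R^{d_1})^{K-1}\times\mathbb R^B$, put
$$U(y)=\mathrm{dec}\,y_{K-1},\qquad u(y)=2^{2-K}U(y).$$
Call $y$ *valid* if $\beta(y_{K-1})=1$ and $\|y_K-V(U(y))\|\le\delta$. If $y'$ is valid and $\|y-y'\|\le\delta$, Lemma A.2 gives
$$\|U(y)-U(y')\|\le8\delta,\qquad\|y_K-V(U(y))\|\le10\delta. \tag{A.1}$$

In any dimension, let $\chi(z)=\sqrt{1+(\|z\|-1)_+^2}-1$. This function is convex, and its first two derivatives are bounded by $1$. By convexity, its derivative in the unit direction from $z$ toward a point $v$ of the unit ball is at most $-\chi(z)/\|z-v\|$. This is nonpositive, and it is at most $-\frac12$ when $\|z-v\|\ge6$.

**Lemma A.4 (Amplifier).** *There is a function $A(w,y,b)$, with $w\in\mathbb R^D$ and $b\in\mathbb R$, such that:*

1. *$|A|,\|\nabla A\|\le CK$, and $\nabla A$ is $CK^2$-Lipschitz.*
2. *If $\|w\|\le2$ and $\|\nabla_{(y,b)}[A+\sum_j\chi(y_j)]\|<cK^{-2}$, then $y$ is valid and $\|u(y)-w\|\le\frac1{10}$.*
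3. *Near any point, $A$ depends only on the signs of cubes meeting the unit ball about $U(y)$.*

*Proof.* Put $y_0=w$ and define
$$E_1=\mathrm{enc},\qquad E_j=\beta\cdot\mathrm{enc}(2\,\mathrm{dec})\ \ (1<j<K),\qquad E_K=\beta\cdot V(\mathrm{dec}).$$
These maps take values in unit balls and are $408$-Lipschitz by Lemma A.2(1). Let $e_j=\|y_j-E_j(y_{j-1})\|$ and $\eta_0=1/(12(K+1))$, and set
$$h(e)=(1-\eta_0)\min(e/\delta,1)+\eta_0\min(e/8,1),\qquad h_j=\max_{s\le j}h(e_s),\qquad h_0=0.$$
Each $h_j$ is Lipschitz with constant $\Lambda=409/\delta$. Put $\kappa=\eta_0/(6\Lambda)$, $\tilde h_j=\mathcal S_\kappa h_j$ for $0\le j\le K$, and $\tilde h_{K+1}=1$.

The variable $b$ acts as a periodic clock that inspects one residual at a time. Let $\Gamma(s)=3s^2-2s^3$. For $b=j-1+s$ with $j\in[K+1]$ and $s\in[0,1]$, define
$$A=-b+(K+1)\big[(1-\Gamma(s))\tilde h_{j-1}+\Gamma(s)\tilde h_j\big].$$
The values and gradients agree at $b=0$ and $b=K+1$, so $A$ extends periodically in $b$. Parts 1 and 3 follow from Lemmas A.1 and A.2(1).

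Under the hypothesis of part 2 we have $\partial_bA>-\frac12$, that is, $\Gamma'(s)(\tilde h_j-\tilde h_{j-1})>6\eta_0$. Since $\Gamma'(s)\le\min(\frac32,6s)$,
$$\tilde h_j-\tilde h_{j-1}>4\eta_0,\qquad\Gamma(s)\ge s^2>\eta_0^2.$$

Suppose $j\le K$. On the $2\kappa$-ball about $(w,y)$ we then have $h_j-h_{j-1}>3\eta_0$, so that $h_j=h(e_j)$ and $e_j\ge3\eta_0\delta$. On this ball the vector $E_j(y_{j-1})-y_j$ differs from its central value by at most $\eta_0\delta/3$, which is at most a ninth of its length. Moving $y_j$ in the direction of that central value therefore decreases $e_j$ at rate at least $\frac45$ throughout the ball.

This move leaves $\tilde h_{j-1}$ unchanged and increases neither $\tilde h_j$ nor $\chi(y_j)$. If $e_j\le6$, Lemma A.1(2) shows that $\tilde h_j$ decreases at rate at least $\eta_0/10$, so $A$ decreases at rate at least $\eta_0^2/120$. If $e_j>6$, then $\chi(y_j)$ decreases at rate at least $\frac12$. Both cases contradict the hypothesis.

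Hence $j=K+1$. Then $h_K<1-\eta_0$, so every residual is below $\delta$. Put $u_1=w$ and $u_{j+1}=2\,\mathrm{dec}\,y_j$. Induction with Lemma A.2(2) gives, for $j\le K-1$,
$$\|u_j\|\le3\cdot2^{j-1},\quad\|y_j-\mathrm{enc}\,u_j\|\le\delta,\quad\beta(y_j)=1,\quad\|2^{-j}u_{j+1}-2^{1-j}u_j\|\le2^{1-j}/50.$$
Thus $y$ is valid, and $u(y)=2^{1-K}u_K$ lies within $1/25$ of $w$. ∎

We now define the hints. Let $\nu=\lfloor n/2\rfloor$, let $32\le r\le\sqrt n/100$, and put $k=\lceil r^2/5120\rceil$. Draw independent $\zeta_0,\dots,\zeta_\nu\sim\mathcal N(0,I_D/D)$, and put
$$\xi_i=\zeta_0/r+\zeta_i\qquad(i\in[\nu]).$$
Call the family *regular* if the Gram matrix of $\zeta_0,\dots,\zeta_\nu$ is within $1/100$ of the identity in operator norm.

For $J\subseteq[\nu]$, let $\hat\xi_J=(|J|+r^2)^{-1}\sum_{j\in J}\xi_j$. Given $(\xi_j)_{j\in J}$, Gaussian conditioning shows that
$$\xi_i-\hat\xi_J\ \text{ is centered Gaussian with covariance at most }2I_D/D\qquad(i\notin J). \tag{A.2}$$

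The *score* of $i$ at $u$ is $\langle u,\xi_i\rangle$. Let $s_J(u)$ be the $k$-th largest score in $J$, or $-\infty$ if $|J|<k$. For $i\in J$ put
$$W_i^J=\{u:\ \|u\|\le2,\ \langle u,\xi_i\rangle\ge s_J(u)\ge1/(8r)\}.$$
Put $W_i^J=\emptyset$ for $i\notin J$, and write $W_i=W_i^{[\nu]}$.

**Lemma A.5 (Fingerprints).** *For a regular family:*

1. *If $\|u\|\le2$ and $\langle u,\zeta_0\rangle\ge\frac14$, then $u\in W_i$ for at least $k$ indices.*
2. *If $\langle u,\xi_i-\hat\xi_J\rangle\le1/n$ for all $i\notin J$, then $u\in W_i\iff u\in W_i^J$ for every $i$.*

*Proof.* We may assume $\|u\|\le2$, so that $\sum_{i=0}^\nu\langle u,\zeta_i\rangle^2\le5$.

For part 1, at most $320r^2$ indices have $\langle u,\zeta_i\rangle<-1/(8r)$. The others number at least $\nu-320r^2\ge k$ and have score at least $1/(8r)$.

For part 2, the claim is immediate if all scores outside $J$ are below $1/(8r)$. Otherwise $t=\langle u,\hat\xi_J\rangle\ge1/(8r)-1/n\ge1/(16r)$. Put $x_j=\langle u,\xi_j\rangle-t$. Then
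$$\sum_{j\in J}x_j=r^2t\ge r/16.$$
The number $t$ minimizes $\sum_{j\in J}(\langle u,\xi_j\rangle-t')^2+r^2t'^2$ over $t'$. Taking $t'=\langle u,\zeta_0\rangle/r$ gives $\sum_{j\in J}x_j^2\le5$.

The terms with $x_j\le1/n$ contribute at most $1\le r/32$ to $\sum_Jx_j$. By Cauchy–Schwarz, at least $(r/32)^2/5$ indices, and hence at least $k$, have $x_j>1/n$. Each of them has a strictly larger score than every index outside $J$. So $s_J(u)=s_{[\nu]}(u)$, and no index outside $J$ reaches this value. ∎

Let $\mathcal W_i=\{y\text{ valid}:u(y)\in W_i\}$, and define
$$\varphi_i=\min\{1,(2-3\,\mathrm{dist}(\cdot,\mathcal W_i)/\delta)_+\},\qquad q_i=(\mathcal S_{\delta/4}\varphi_i)^K,$$
$$Z=k+\sum_iq_i,\qquad\mu_i=\frac{q_i}Z,\qquad\bar\mu_i=\frac{q_i+1/n}Z.$$
Write $\mu_i^J$ for the weights built in the same way from the sets $W_i^J$.

**Lemma A.6 (Weights).** *Suppose $2^{2-K}\le1/n$.*

1. *We have $\bar\mu_i\le2/k$ and $\sum_i\bar\mu_i\le1$. The function $\mu_i$ and its first two derivatives are bounded pointwise by $CK^2\bar\mu_i$.*
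2. *If $y\in\mathcal W_i$ for at least $k$ indices, then $\sum_i\mu_i(y)\ge\frac12$.*
3. *Near $y$, the weights are determined by the intersections of the sets $\mathcal W_i$ with the $\delta$-ball about $y$. If the $i$-th intersection is empty, then $\mu_i$ vanishes near $y$.*

*Proof.* For $s\in[0,1]$ we have $s^{K-2}\le4s^K+2^{2-K}$. So the first two derivatives of $q_i$ are at most $CK(q_i+1/n)$ and $CK^2(q_i+1/n)$, and those of $Z$ are at most $CKZ$ and $CK^2Z$. The quotient rule gives part 1. Part 2 holds because $q_i=1$ on $\mathcal W_i$. Part 3 follows from Lemma A.1(1), since $\delta/4+2\delta/3<\delta$. ∎

## B Proof of Theorem 2

**Step 1: parameters.** Put $\rho=R^2/n\le c_0^2$ and $r_l=R\rho^{2^{l-1}-1}$. Let $k_0=\nu$ and $k_l=\lceil r_l^2/5120\rceil$. Condition (4.1) gives $r_{p+1}\ge1$, which also implies $p\le n$. Since $r_{l+1}=Rr_l^2/n\le\rho r_l$,
$$nr_l/k_{l-1}\le CR,\qquad r_l^2/k_{l-1}\le C\rho\qquad(1\le l\le p+1). \tag{B.1}$$
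For small $c_0$, the numbers $r_1,\dots,r_p$ lie in $[32,\sqrt n/100]$, and the $k$ of Theorem 2 equals $c_0r_p^2\le k_p$.

Take $D=\lceil Cn^2\log Q\rceil$ with $C$ large, and let $K$ be the least integer with
$$2^{2-K}(B\sqrt D+2)\le1/(6n). \tag{B.2}$$
Then $\log_2n\le K\le C\lambda$. As $n\ge c_0^{-2}$, decreasing $c_0$ makes $K$ larger than any given absolute constant. Put $\gamma=K^{-7}$.

Fix a smooth function $\varsigma$ with $0\le\varsigma'\le1$, $\varsigma(s)=s$ on $[0,2]$, and $\varsigma=3$ on $[4,\infty)$. Let $\Pi(w)=\int_0^{\|w\|}\varsigma$ and $\pi=\nabla\Pi$. The map $\pi$ is $1$-Lipschitz, has norm at most $3$, and has bounded second derivative.

**Step 2: one stage.** A stage has variables $(w^l,y^l,b^l)_{l\le p}$ and $z\in\mathbb R^D$, together with a uniformly random unit vector $v$. Level $l$ has its own independent signs, an amplifier $A^l$, hints $\xi_i^l$ with parameters $(r_l,k_l)$, and weights $\mu_i^l(y^l)$. Put $\mu_i^0=\bar\mu_i^0=1/\nu$, and define
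$$\begin{aligned}\mathcal C&=\sum_{l=1}^p\gamma^{l-1}\Big(K^2\Pi(w^l)+\sum_j\chi(y_j^l)\Big)+\gamma^p\chi(z),\qquad\mathcal A=\sum_{l=1}^p\gamma^{l-1}A^l,\\ G_i&=-K^2\sum_{l=1}^p\gamma^{l-1}\Big(4+\nu r_l\mu_i^{l-1}\langle\pi(w^l),\xi_i^l\rangle\Big)-\gamma^p\nu\mu_i^pe^{-\|z-v\|^2}.\end{aligned}$$
The mean $\bar G=\frac1\nu\sum_{i\le\nu}G_i$ contains the averaged hints $\bar\xi^l=r_l\sum_i\mu_i^{l-1}\xi_i^l$.

In Steps 2 and 3, assume that all hint families are regular. If $|c_i|\le\bar\mu_i^{l-1}$, then $\sum_ic_i^2\le2/k_{l-1}$, and (B.1) gives
$$\Big\|r_l\sum_ic_i\xi_i^l-\Big(\sum_ic_i\Big)\zeta_0^l\Big\|\le C\sqrt\rho\le\frac1{100}. \tag{B.3}$$
Hence $\|\bar\xi^l\|\le1.02$ and $\bar G\le0$.

Applying (B.3) to directional derivatives of the weights bounds the first two derivatives of $\bar\xi^l$ by $CK^2$. Consequently $\bar G$ and its first two derivatives are bounded by $CK^4$. By (B.1) and Lemma A.6(1), $G_i$ and its first two derivatives are bounded by $CK^4R$.

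*Claim.* Let $\Psi=\mathcal C+\mathcal A+\bar G$ and $\|z-v\|\ge\frac14$. Either the gradient of $\Psi$ in the level variables has norm at least $\gamma^p$, or moving $z$ toward $v$ decreases $\Psi$ at rate at least $\gamma^{p+1}$.

Suppose that the first alternative fails. We show by induction that $\sum_i\mu_i^l\ge\frac12$, which is clear for $l=0$.

The gradient in $w^l$ gives
$$\|\pi(w^l)-\partial\pi(w^l)^T\bar\xi^l\|\le C/K\le\tfrac1{10}.$$
If $\|w^l\|>2$, the left side is at least $2-1.02$. So $\|w^l\|\le2$ and $\|w^l-\bar\xi^l\|\le\frac1{10}$.

The gradient in $(y^l,b^l)$ gives
$$\Big\|\nabla_{(y^l,b^l)}\Big[A^l+\sum_j\chi(y_j^l)\Big]\Big\|\le\gamma+C\gamma K^4\le CK^{-3}.$$
By Lemma A.4, $y^l$ is valid and $u=u(y^l)$ lies within $\frac15$ of $\bar\xi^l$. The induction hypothesis and (B.3) give $\langle\bar\xi^l,\zeta_0^l\rangle\ge0.48$. Thus $\langle u,\zeta_0^l\rangle\ge\frac14$ and $\|u\|\le2$. Lemmas A.5(1) and A.6(2) complete the induction.

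Both terms containing $z$ are nonincreasing toward $v$. The exponential term decreases at rate at least $c\gamma^p$ if $\|z-v\|\le6$, and the $\chi$ term does so otherwise. Since $K$ is large, this proves the claim.

**Step 3: the chain.** Take $S$ independent stages, indexed by $t\in[S]$. Add a variable $z_0$ and a fixed unit vector $v_0$. Let $\psi$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. Put
$$a_t=\psi(\|z_t-v_t\|),\qquad a_t^+=\psi(\|z_t-v_t\|-\tfrac14),\qquad\omega_t=a_{t-1}\,\psi\Big(\sum_{s\ge t}a_s^+\Big).$$
With $\mathcal C_*=\chi(z_0)-e^{-\|z_0-v_0\|^2}+\sum_t\mathcal C_t$, define
$$F_i=\begin{cases}\mathcal C_*+\dfrac n\nu\displaystyle\sum_t\big[a_{t-1}\bar G_t+\omega_t(G_{t,i}-\bar G_t)\big],&i\le\nu,\\[2mm]\mathcal C_*+\dfrac n{n-\nu}\displaystyle\sum_t\mathcal A_t,&i>\nu.\end{cases}$$
Their average is $F=\mathcal C_*+\sum_t(\mathcal A_t+a_{t-1}\bar G_t)$.

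The functions $a_s^+$ involve separate variables and satisfy $\|\nabla a_s^+\|^2\le Ca_s^+$. Hence the first two derivatives of $\omega_t$ are bounded by $C$.

If $\omega_t>0$, then $a_{t-1}^+=1$, and so $\omega_s=0$ for all $s<t$. Also $\nabla\omega_t=0$ wherever $\omega_t=0$. At each point, therefore, at most one term $\omega_t(G_{t,i}-\bar G_t)$ has nonzero gradient. Every other term involves at most two adjacent stages. It follows that
$$\mathrm{Lip}(\nabla F_i)\le CK^4R,\qquad\|\nabla F_i\|\le CK^4(R+\sqrt S),\qquad F(0)-\inf F\le CK^4S. \tag{B.4}$$

We also have
$$\|z_S-v_S\|>\tfrac14\quad\Longrightarrow\quad\|\nabla F\|\ge\gamma^{p+1}. \tag{B.5}$$
To see this, take the first $t\ge0$ with $\|z_t-v_t\|>\frac14$. The term $a_t\bar G_{t+1}$, if present, depends on stage $t$ only through $z_t$. It does not increase toward $v_t$, because $\bar G_{t+1}\le0$. For $t\ge1$ we have $a_{t-1}=1$ and the claim applies. For $t=0$, the first two terms of $\mathcal C_*$ decrease at rate at least $c$.

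**Step 4: an ideal run.** Run an algorithm on the functions $F_i$. Divide its visits greedily into light stretches, deciding at the start of each visit whether a new stretch begins. Substretches of light stretches are light, so this division uses the fewest stretches. Stop when the algorithm halts or stretch $S+1$ would begin.

We define ideal answers that depend only on explicitly revealed information. To *stamp* a point $U$ at a given stage and level is to reveal the signs of all cubes there that meet the unit ball about $U$.

At the start of stretch $t$, reveal everything about the stages before $t$. Let $J_l$ be the set of indices $i\le\nu$ that have begun their $l$-th visit in this stretch. Reveal $\xi_{t,i}^l$ when $i$ enters $J_l$.

A call to $i>\nu$ receives the true answer and stamps $U(y)$ at every stage and level. By Lemma A.4(3), this answer uses only revealed signs.

A call to $i\le\nu$ during its $j$-th visit stamps $U(y_t^l)$ at the levels $l<j$ of stage $t$. It is answered from $F_i$ with the following changes:

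- Set $a_s=a_s^+=0$ for $s\ge t$. The $t$-th summand becomes $a_{t-1}G_{t,i}$, and the later ones vanish.
- In $G_{t,i}$, replace $\mu_i^l$ by $\mu_i^{l,J_l}$ for $1\le l<j$, and by $0$ for $l\ge j$.

If $j>p$, lightness gives $|J_p|<k_p$, so $\mu_i^{p,J_p}=0$. Thus $v_t$ never appears in stretch $t$. By (A.1) and Lemma A.6(3), the answer uses only revealed hints and signs.

The free answers at $0$ only create stamps, since every $a_t$ vanishes near $0$.

In the ideal run, the unrevealed signs and vectors $v_s$ keep their original laws given the history. The unrevealed hints obey (A.2).

**Step 5: the two runs agree.** At a call to $i\le\nu$ during its $j$-th visit in stretch $t$, consider the following events. We omit the stage index.

- **(E1)** $\|z_s-v_s\|>\frac34$ for all $s\ge t$.
- **(E2)** For every level $l$ with $\|u(y^l)\|\le3$ and every $i'\notin J_l$, we have $\langle u(y^l),\xi_{i'}^l-\hat\xi_{J_l}^l\rangle\le1/(2n)$.
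- **(E3)** If $j\le p$, put $J=J_j\setminus\{i\}$. For every $i'\notin J$ and every point $U^*$ stamped at level $j$ such that $u^*=2^{2-K}U^*$ has norm at most $3$, we have $\langle u^*,\xi_{i'}^j-\hat\xi_J^j\rangle\le1/(2n)$.
- **(E4)** If $j\le p$, then either $U(y^j)$ is within $B\sqrt D+1$ of a point stamped at level $j$, or $\|y_K^j-V(U(y^j))\|>\frac12$.

In the ideal run, each individual condition fails with probability at most $e^{-cD/n^2}$. For (E1) this is the spherical cap bound, and for (E2) it follows from (A.2).

For (E3), no point is stamped at level $j$ during a $j$-th visit. All the points $U^*$ were therefore fixed before $\xi_i^j$ was revealed, and (A.2) applies at that earlier time.

For (E4), if $U(y^j)$ is farther than $B\sqrt D+1$ from every stamped point, then the cubes containing it have unrevealed signs. Lemma A.3 applies.

Similarly, each Gram entry deviates from its mean by more than $1/(100n)$ with probability at most $2e^{-cD/n^2}$. The total number of conditions is polynomial in $Q$. By the choice of $D$, with probability at least $3/4$ all the events hold, all hint families are regular, and any output of the ideal run has $\|z_S-v_S\|>\frac34$.

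On this event, the ideal function coincides with $F_i$ near every query. Indeed, (E1) justifies the first change in Step 4. For the second change, note that regularity gives $\|\xi_{i'}-\hat\xi_J\|\le3$ for all $i'$ and $J$. Let $y'$ be a valid point within $\delta$ of $y^l$, with $\|u(y')\|\le2$.

*Levels $l\ne j$.* By (A.1) and (B.2), $\|u(y')-u(y^l)\|\le1/(6n)$. Then (E2) gives the hypothesis of Lemma A.5(2) for $u(y')$ and $J_l$. By Lemma A.6(3), $\mu_i^l=\mu_i^{l,J_l}$ near the query. For $l>j$ this weight is zero, because $i\notin J_l$.

*Level $l=j$.* The existence of $y'$ excludes the second alternative in (E4), by (A.1). So $u(y')$ lies within $1/(6n)$ of one of the points $u^*$ in (E3). Lemma A.5(2), applied with $J=J_j\setminus\{i\}$, gives $u(y')\notin W_i$. Hence $\mu_i^j$ vanishes near the query.

By induction over the calls, the real and ideal runs coincide on this event. Averaging over the random construction and using (B.5), we obtain a fixed regular instance with the following property. With probability at least $3/4$, either more than $S$ light stretches are needed or the output has $\|\nabla F\|\ge\gamma^{p+1}$.

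**Step 6: scaling.** Put $\varepsilon'=4\varepsilon\gamma^{-p-1}$ and $\ell=CK^4R\varepsilon'/L$, with $C$ as in (B.4). Let $f_i(x)=\varepsilon'\ell F_i(x/\ell)$. The scaling is deterministic, so an algorithm for the $f_i$ is also an algorithm for the $F_i$.

The gradients of the $f_i$ are $L$-Lipschitz and bounded by $K^{Cp}(R+\sqrt S)\varepsilon$. The gap is at most $K^{Cp}RS\varepsilon^2/L$. For large $C_0$, condition (4.1) places the instance in $\mathcal F(n,L,\Delta,M)$. Its dimension is $\mathcal O(SpDK^2)$.

The threshold in (B.5) becomes $4\varepsilon$. By Markov's inequality, an $\varepsilon$-accurate output has a gradient this large with probability at most $1/4$. So more than $S$ light stretches are needed with probability at least $1/2$. ∎

## C Proof of Corollary 4.1

The upper bounds follow from Theorem 1 with $\sigma=2$. In part 3, note that
$$\frac{1+\theta}{2+\theta}=\frac12+\frac1{2^{p+2}-2},$$
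and that $N^{1/(2^{p+2}-2)}\le2$ once $2^p\ge\log_2N$.

For the lower bounds, take
$$Q=\lceil e^{1/\varepsilon}\rceil,\qquad R=N^{1/(2+\theta)},\qquad S=\big\lfloor(4\lambda^{2C_0p}R\varepsilon^2)^{-1}\big\rfloor.$$
Then $\lambda=\mathcal O(\log(1/\varepsilon))$. In the range of part 1, and in the second case of part 3, we have $S\ge1$ and (4.1) holds for small $\varepsilon$.

Cut the run whenever some loader finishes a permutation. Between cuts, each component is visited at most $p$ times. A run with fewer than $NS$ samples has at most $S-1$ cuts, so it consists of at most $S$ light stretches. By Theorem 2, the expected number of samples on some instance is at least
$$NS/2\ge c\lambda^{-2C_0p}N^{(1+\theta)/(2+\theta)}\varepsilon^{-2}.$$

This proves part 1, and taking the largest permitted $N$ proves part 2. In the second case of part 3, the ratio of this bound to $\sqrt N\varepsilon^{-2}$ is at least
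$$2^{(\log_2N)^{a'}/4}\exp\big(-\mathcal O((\log\log N)^2)\big),$$
which exceeds every power of $\log N$. ∎

## D Proof of Corollary 4.2

For part 1, put $R=T=\lceil100\mathcal T\rceil$ and $\rho=4R^2/n$. The bound is trivial if $\rho\ge1$. Otherwise, let $p\ge1$ be the least integer with $r_{p+1}\le1$, and run Algorithm 1 with simulated loaders and $\eta=\varepsilon/(50L_\Phi)$.

Its only checkpoint is the exact initial one, so the proof of Theorem 1 shows that it is $\varepsilon$-accurate. Since $\tau=R$, no reset occurs during its $R-1$ draws. No component is visited more than $p$ times. A component visited at least $l$ times was evaluated through some loader numbered at least $l$, so it ends in $I_l$. Now (3.1) gives $\mathbf En_l\le n\rho^{2^l-1}$.

For part 2, apply Theorem 2 to the outer sum with $p=l$, $S=1$ and $M$ large enough for (4.1). Since $L_g=0$ for this instance, the choice of $M$ does not affect $L_\Phi$. A run that is not $(l,k)$-light has $n_l\ge k$ and $n_{l+1}\ge1$. ∎
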